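# On the necessity of the uniform separation condition for harmonic Ritz vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a simple eigenpair $(\lambda,x)$ of a matrix $A$ be approximated by the harmonic Rayleigh–Ritz method with target $\tau$ and a search subspace $\mathcal K$ of dimension $m\ge2$, and put $\epsilon=\sin\angle(x,\mathcal K)$. The convergence theory in [G. Wu, *On the convergence of harmonic Ritz vectors and harmonic Ritz values*, arXiv:1603.01785] assumes a *uniform separation condition*, which for fixed $A$ and $\tau\to\lambda$ reads $|\lambda-\tau|\gg\epsilon$. We determine how far this condition can be weakened, for every fixed matrix with at least $m+3$ distinct eigenvalues. If $x$ is not a left eigenvector, it cannot be weakened: for every $\tau\ne\lambda$ near $\lambda$ there is a subspace with $\epsilon=O(|\lambda-\tau|)$ whose harmonic Ritz vectors all lie in the invariant subspace complementary to $x$. If $x$ is a left eigenvector, the sharp condition is $|\lambda-\tau|\gg\epsilon^2$, unless $A$ is normal with its eigenvalues on a circle or a line. In that case some harmonic Ritz vector converges without any separation. For Krylov subspaces, separation is unnecessary if and only if $A$ is normal. In the separation-free cases the error is $O(\sqrt m\,\epsilon)$ for all targets near $\lambda$, and the factor $\sqrt m$ is optimal.

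## 1. Introduction

The harmonic Rayleigh–Ritz method is a standard way to extract interior eigenpairs of a large matrix $A\in\mathbb C^{n\times n}$ from a subspace [6, 7, 8, 11]. For a target $\tau$ outside the spectrum and a subspace $\mathcal K$ of dimension $m$, a harmonic Ritz pair $(\tilde\lambda,\tilde x)$ is defined by
$$
\tilde x\in\mathcal K,\qquad \|\tilde x\|=1,\qquad A\tilde x-\tilde\lambda\tilde x\ \perp\ (A-\tau I)\mathcal K. \tag{1.1}
$$
Put $T=(A-\tau I)^{-1}$ and $\mathcal Q=(A-\tau I)\mathcal K$. Then (1.1) says that $\tilde x=Tg/\|Tg\|$ and $\tilde\lambda=\tau+1/\mu$, where $(\mu,g)$ is a Ritz pair of $T$ in $\mathcal Q$:
$$
0\ne g\in\mathcal Q,\qquad Tg-\mu g\perp\mathcal Q. \tag{1.2}
$$
We allow $\mu=0$, so vectors that belong to infinite harmonic Ritz values are included.

Let $(\lambda,x)$ be the wanted simple eigenpair and $\epsilon=\sin\angle(x,\mathcal K)$. It is natural to place $\tau$ as near to $\lambda$ as possible, but the error bounds of [12, 13] deteriorate when this is done. They contain the condition number $\kappa(A-\tau I)$, and Wu [13] accordingly imposes the *uniform separation condition*
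$$
\kappa(A-\tau I)\,\epsilon\ll1. \tag{1.3}
$$
For fixed $A$ and $\tau\to\lambda$, this means $|\lambda-\tau|\gg\epsilon$.

We ask for which matrices (1.3) is needed, and what replaces it for the others. We count the method as failing only if *none* of its harmonic Ritz vectors approaches $x$, so our lower bounds hold for every rule of selection. For $m\ge2$, for $A$ with at least $m+3$ distinct eigenvalues, and as $\tau\to\lambda$ and $\epsilon\to0$, the answer is the following (Theorem 5.5).

* If $x$ is not a left eigenvector, then $\epsilon=o(|\lambda-\tau|)$ is sufficient and $\epsilon=O(|\lambda-\tau|)$ is not.
* If $A$ is normal and its eigenvalues lie on a circle or a line, no separation is needed.
* In all remaining cases, $\epsilon^2=o(|\lambda-\tau|)$ is sufficient and $\epsilon^2=O(|\lambda-\tau|)$ is not.
* If only Krylov subspaces are admitted, the matrices that need no separation are exactly the normal ones.

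For a nonnormal matrix the failure is hard to notice. There are Krylov subspaces that nearly contain $x$ and in which every harmonic Ritz pair is an arbitrarily accurate approximation to an unwanted eigenpair.

We use the following notation. The norm is the 2-norm, $\|x\|=1$, and $u$ is the left eigenvector with $u^Hx=1$. Thus $x$ is a left eigenvector if and only if $u=x$. The invariant subspace complementary to $x$ is $\mathcal Z=u^\perp$, and every nonzero $z\in\mathcal Z$ has $\sin\angle(x,z)\ge1/\|u\|$. With $\delta=\lambda-\tau$ we write
$$
T=\delta^{-1}xu^H+S_\tau,\qquad S_\tau x=0,\qquad u^HS_\tau=0. \tag{1.4}
$$
The reduced resolvent $S_\tau$ is analytic at $\tau=\lambda$, and we put $S=S_\lambda$. Let
$$
\alpha=\|A-\tau I\|,\qquad \sigma=\|S_\tau\|,\qquad \kappa_0=\alpha\sigma\ge1 .
$$
As $\tau\to\lambda$, the number $\kappa_0$ stays bounded, whereas $\kappa(A-\tau I)\sim\alpha\|u\|/|\delta|$. If $u^Hq\ne0$, then (1.4) gives
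$$
\sin\angle(x,Tq)\le\Big\|x-\frac{\delta}{u^Hq}\,Tq\Big\|=\frac{|\delta|\,\|S_\tau q\|}{|u^Hq|}. \tag{1.5}
$$
A Krylov subspace is a space $\mathcal K_m(A,b)=\operatorname{span}\{b,Ab,\dots,A^{m-1}b\}$ of dimension $m$. Unspecified constants may depend on $A$, $\lambda$ and $m$, but not on $\tau$.

## 2. Some related work

Chen and Jia [1] and Jia [4] bounded the errors of harmonic Ritz pairs when the compression of $A-\tau I$ to $\mathcal K$ has a uniformly bounded inverse. Vecharynski [12] removed this hypothesis for Hermitian matrices, and Wu removed it in general.

**Theorem 2.1** ([13, Theorem 3.2]). *Let $\widehat G$ be the compression of $T$ to the orthogonal complement of $(A-\tau I)\tilde x$ in $\mathcal Q$. Let $\widehat\gamma=\|PT(I-P)\|$, where $P$ is the orthogonal projector onto $\mathcal Q$. If $\operatorname{sep}(1/\delta,\widehat G):=\sigma_{\min}(\widehat G-\delta^{-1}I)>0$, then*
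$$
\sin\angle(x,\tilde x)\le\kappa(A-\tau I)\sqrt{1+\frac{\widehat\gamma^{\,2}}{\operatorname{sep}(1/\delta,\widehat G)^2}}\ \epsilon. \tag{2.1}
$$

Condition (1.3) is drawn from (2.1). It is also the hypothesis used in [13] for harmonic Ritz values and refined harmonic Ritz vectors. Its necessity is not examined there.

Jia [4] showed that the harmonic Ritz *values* can miss $\lambda$ when $\tau$ is very close to it. He recommended the Rayleigh quotient $\tilde x^HA\tilde x$, which converges whenever $\tilde x$ does; see also [5]. This remedy needs a convergent harmonic Ritz vector, and our results decide when one is guaranteed.

For real symmetric matrices, Sleijpen and van den Eshof [10] analyzed the influence of the target, gave a priori bounds, and compared harmonic with refined extraction. Theirs is the closest earlier work to the upper bounds of Section 5, and we claim no novelty for the good behavior of Hermitian matrices.

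There are also negative results for specially built problems. Du, Duintjer Tebbens and Meurant [2] construct matrices and starting vectors with prescribed harmonic Ritz values. Shao [9], who stabilizes extraction by using a random test space, gives a $3\times3$ generalized eigenproblem on which harmonic extraction fails at $\tau=\lambda$. In our lower bounds the problem is a standard one, $\tau\ne\lambda$, and the matrix is given in advance.

## 3. Lower bounds for general subspaces

Throughout Sections 3 and 4, **$m\ge2$ and $A$ has at least $m+3$ distinct eigenvalues**.

We shall take $\mathcal Q$ to consist of a subspace of $\mathcal Z$ and one further vector $q$, which carries all the information about $x$. We then arrange that $q$ extends a Jordan chain of the compression of $T$, so that it contributes no Ritz vector.

**Lemma 3.1.** *Let $\mathcal G\subset\mathcal Z$ have dimension $m-1$. Let $\ell\in\mathcal G$, $q\notin\mathcal Z$ and $\mu\in\mathbb C$ satisfy*
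$$
q\perp\mathcal G+T\mathcal G,\qquad \ell\perp(T-\mu I)\mathcal G,\qquad q^H(T-\mu I)q=0,\qquad \ell^HTq\ne0. \tag{3.1}
$$
*Put $\mathcal Q=\mathcal G+\operatorname{span}\{q\}$ and $\mathcal K=T\mathcal Q$. Then all Ritz vectors of $T$ in $\mathcal Q$ lie in $\mathcal G$, all harmonic Ritz vectors in $\mathcal K$ lie in $\mathcal Z$, and*
$$
\epsilon\le\sigma|\delta|\,\|q\|/|u^Hq|. \tag{3.2}
$$
*Moreover, if $\ell\in\mathcal Z$ and (3.1) holds with $\operatorname{span}\{\ell\}$ in place of $\mathcal G$, then it holds for some $\mathcal G\subset\mathcal Z$ of dimension $m-1$ containing $\ell$.*

*Proof.* Suppose that $(\nu,\,q+g)$ is a Ritz pair with $g\in\mathcal G$. Testing (1.2) with $q$ gives $(\mu-\nu)\|q\|^2=0$, so $\nu=\mu$. Testing with $\ell$ then gives $\ell^HTq=0$, a contradiction. Hence all Ritz vectors lie in $\mathcal G$, and their images under $T$ lie in $\mathcal Z$. The bound (3.2) follows from (1.5).

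For the last claim, add to $\operatorname{span}\{\ell\}$ a subspace of dimension $m-2$ orthogonal to $u,\ell,q,T^H\ell,T^Hq$. One exists because $n\ge m+3$. ∎

The third condition in (3.1) requires the term $\delta^{-1}(q^Hx)(u^Hq)$ of $q^HTq$ to stay bounded. If $u\ne x$, we can take $q^Hx=O(\delta)$ and keep $u^Hq$ of order one. If $u=x$, both factors must be $O(|\delta|^{1/2})$. By (3.2), this is the source of the two thresholds.

**Lemma 3.2.**

(a) *Let $h\perp x$ be a unit vector with $u^Hh\ne0$. For all sufficiently small $\delta\ne0$ and all $|\mu|\le\sigma$, there is a vector $q=h+O(|\delta|)\,u$ with $q^H(T-\mu I)q=0$. The estimate is uniform in $\mu$.*

(b) *Let $\mu_1(\delta),\mu_2(\delta)$ be analytic at $0$, with $\mu_1(0)\ne\mu_2(0)$. For every sufficiently small $a>0$ there is a $\delta\sim a^2/(\mu_1(0)-\mu_2(0))$ such that*
$$
\mu_2(\delta)+a^2/\delta=(1+a^2)\,\mu_1(\delta). \tag{3.3}
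$$

*Proof.* (a) Put $q=h+\overline{t\delta}\,u$, so that $q^Hx=t\delta$. By (1.4), the required equation is
$$
t=-\frac{q^H(S_\tau-\mu I)q}{u^Hq}.
$$
Let $\sigma_0$ bound $\sigma$ near $\lambda$, and let $R=8\sigma_0/|u^Hh|$. For $|t|\le R$ and small $\delta$ we have $\|q\|^2\le2$ and $|u^Hq|\ge|u^Hh|/2$. The right-hand side therefore maps the disc $|t|\le R$ continuously into itself, and Brouwer's theorem gives a solution.

(b) Equation (3.3) reads $a^2=\varphi(\delta)$, where $\varphi(\delta)=\delta(\mu_1-\mu_2)/(1-\delta\mu_1)$. Since $\varphi(0)=0$ and $\varphi'(0)=\mu_1(0)-\mu_2(0)\ne0$, the function $\varphi$ is locally invertible. ∎

We first treat the case $u\neq x$.

**Theorem 3.3.** *Suppose that $x$ is not a left eigenvector. There is a constant $C$ such that, for every $\tau\ne\lambda$ sufficiently close to $\lambda$, some $m$-dimensional subspace has $\epsilon\le C|\lambda-\tau|$ and has all its harmonic Ritz vectors in $\mathcal Z$.*

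*Proof.* Let $y_1,y_2,y_3$ be left eigenvectors of $A$ for three distinct eigenvalues other than $\lambda$. They lie in $x^\perp$ and are eigenvectors of $S^H$ for distinct eigenvalues. The three planes $\operatorname{span}\{y_i,y_j\}$ have trivial intersection, so one of them does not contain the nonzero vector $u-x\in x^\perp$. For $h=y_i+y_j$ that plane equals $\operatorname{span}\{h,S^Hh\}$. Hence
$$
x,\ u,\ h,\ S^Hh\quad\text{are linearly independent.} \tag{3.4}
$$
After a small perturbation within $x^\perp$ and a normalization, $h$ is a unit vector satisfying (3.4) and $u^Hh\ne0$.

Let $\ell$ be the normalized orthogonal projection of $x$ onto $\{u,h,S_\tau^Hh\}^\perp$. Then $\ell\in\mathcal Z$, and by (3.4) the number $\ell^Hx$ has a positive limit as $\tau\to\lambda$. Put $\mu=\ell^HT\ell=\ell^HS_\tau\ell$, and take $q$ from Lemma 3.2(a).

By (1.4), both $q$ and $T^Hq$ lie in $\operatorname{span}\{u,h,S_\tau^Hh\}$. So $q$ is orthogonal to $\ell$ and $T\ell$. Finally,
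$$
\ell^HTq=\delta^{-1}(\ell^Hx)(u^Hq)+\ell^HS_\tau q \tag{3.5}
$$
is nonzero for small $\delta$, because $u^Hq\to u^Hh\ne0$. Thus (3.1) holds for $\operatorname{span}\{\ell\}$, and Lemma 3.1 completes the proof. ∎

The separation term in (2.1) is harmless on these subspaces, so the failure is due to $\kappa(A-\tau I)$ alone.

**Corollary 3.4.** *For the subspaces of Theorem 3.3, the square root in (2.1) stays bounded as $\tau\to\lambda$, and both sides of (2.1) are of exact order one. Hence, for each matrix covered by that theorem, $\kappa(A-\tau I)$ cannot be replaced in (2.1) by a factor $o(\kappa(A-\tau I))$.*

*Proof.* We have $(A-\tau I)\tilde x\in\mathcal G$. Form $\widehat G$ in an orthonormal basis whose last vector is $q/\|q\|$. Since $T=S_\tau$ on $\mathcal G$, (3.1) gives
$$
\delta\widehat G=\begin{bmatrix}O(\delta)&O(1)\\0&O(\delta)\end{bmatrix}.
$$
Thus $1/\operatorname{sep}(1/\delta,\widehat G)=|\delta|\,\|(I-\delta\widehat G)^{-1}\|=O(|\delta|)$, while $\widehat\gamma\le\|T\|=O(1/|\delta|)$. Also $\kappa(A-\tau I)\epsilon=O(1)$, and the left side of (2.1) is at least $1/\|u\|$. ∎

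**Example 1.** The mechanism is already visible for $n=3$. For small $s>0$, take
$$
A=\begin{bmatrix}1&1&0\\0&0&1\\0&0&-1\end{bmatrix},\qquad y=\begin{bmatrix}0\\1\\s\end{bmatrix},\qquad \mathcal K=\operatorname{span}\{e_1,y\},\qquad \tau=\frac{s(1-3s)}{1-s+2s^2}.
$$
The wanted pair is $\lambda=0$, $x=(-1,1,0)^T/\sqrt2$, and $\epsilon=s/\sqrt{2+2s^2}$. The space $\mathcal Q$ is spanned by $e_1$ and $q=(0,\,s-\tau,\,-(1+\tau)s)^T$. The choice of $\tau$ makes $q^H(A-I)y=0$, and hence $q^Hy=\|q\|^2/(1-\tau)\ne0$. The projected pencil is
$$
[e_1,\,q]^H(A-\tilde\lambda I)[e_1,\,y]=\begin{bmatrix}1-\tilde\lambda&1\\0&(1-\tilde\lambda)\,q^Hy\end{bmatrix}.
$$
The only harmonic Ritz pair is therefore the unwanted eigenpair $(1,e_1)$, which has zero residual. As $s\to0$ we have $\epsilon\to0$ and $\kappa(A-\tau I)\epsilon\to2$.

For the case $u=x$ we need a variant of a classical observation of Fan and Pall [3].

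**Lemma 3.5.** *If all compressions of a matrix $M$ to two-dimensional subspaces are normal, then $M$ is normal and its eigenvalues are collinear.*

*Proof.* Let $v$ be a unit eigenvector and $w\perp v$ a unit vector. The compression to $\operatorname{span}\{v,w\}$ is triangular and normal, so $v^HMw=0$. Thus $v^\perp$ is invariant, and $M$ is normal by induction.

Now let $v_1,v_2,v_3$ be orthonormal eigenvectors for distinct eigenvalues. After a shift and a scaling these eigenvalues are $0,1,z$. With $\omega=e^{2\pi i/3}$, compress $M$ to the span of
$$
(v_1+\omega v_2+\bar\omega v_3)/\sqrt3\qquad\text{and}\qquad(v_1+\bar\omega v_2+\omega v_3)/\sqrt3 .
$$
The off-diagonal entries have moduli $|z+\bar\omega|/3$ and $|z+\omega|/3$. Normality makes them equal, so $z$ is real. ∎

**Theorem 3.6.** *Suppose that $x$ is a left eigenvector, and that $A$ is not a normal matrix with all eigenvalues on a circle or a line. There are a constant $C$ and targets $\tau\ne\lambda$ arbitrarily close to $\lambda$ for which some $m$-dimensional subspace has $\epsilon\le C|\lambda-\tau|^{1/2}$ and has all its harmonic Ritz vectors orthogonal to $x$.*

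*Proof.* Here $\mathcal Z=x^\perp$. Suppose that $S|_{\mathcal Z}$ were normal with collinear eigenvalues. Then $A$ would be normal, and its eigenvalues would lie on the image of a line, together with $\infty$, under $z\mapsto\lambda+1/z$. This is excluded. By Lemma 3.5, the compression $D$ of $S$ to some plane in $\mathcal Z$ is nonnormal.

On a plane spanned by eigenvectors for two different eigenvalues, the compression has distinct eigenvalues. So neither of the real-analytic functions $\|D^HD-DD^H\|_F^2$ and $(\operatorname{tr}D)^2-4\det D$ vanishes identically on the connected manifold of planes in $\mathcal Z$. Fix a plane at which both are nonzero.

For small $\delta$, the compression of $S_\tau$ to this plane is nonnormal and has distinct analytic eigenvalues $\mu_1(\delta),\mu_2(\delta)$. Since $T=S_\tau$ on $\mathcal Z$, an orthonormal Schur basis $\ell,h$ satisfies
$$
\ell^HT\ell=\mu_1,\qquad h^HTh=\mu_2,\qquad h^HT\ell=0,\qquad \ell^HTh\ne0 .
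$$
Take $a$ and $\delta$ as in Lemma 3.2(b), and put $q=h+ax$. Then $q$ is orthogonal to $\ell$ and $T\ell$, and $\ell^HTq=\ell^HTh\ne0$. Moreover,
$$
q^HTq=\mu_2+a^2/\delta=\mu_1\|q\|^2 .
$$
Lemma 3.1 applies with $\mu=\mu_1$, and it gives $\epsilon=O(|\delta|/a)=O(|\delta|^{1/2})$. ∎

## 4. Lower bounds for Krylov subspaces

A *refined harmonic Ritz vector* associated with $(\tilde\lambda,\tilde x)$ is a unit vector $\hat x\in\mathcal K$ minimizing $\|(A-\theta I)\hat x\|$, where $\theta$ is $\tilde\lambda$ or $\tilde x^HA\tilde x$ [4, 5]. For a given target, we call $\mathcal K$ *$\eta$-misleading* if, for every harmonic Ritz pair and every associated refined vector, there is an eigenpair $(\lambda',x')$ of $A$ with $\lambda'\ne\lambda$ and
$$
|\tilde\lambda-\lambda'|\le\eta,\qquad\sin\angle(x',\tilde x)\le\eta,\qquad\sin\angle(x',\hat x)\le\eta .
$$

**Theorem 4.1.** *Suppose that $A$ is not normal.*

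(a) *There are a constant $C$ and targets $\tau\ne\lambda$ arbitrarily close to $\lambda$ such that, for every $\eta>0$, some $m$-dimensional Krylov subspace is $\eta$-misleading and has $\epsilon\le C|\lambda-\tau|^{1/2}$.*

(b) *Suppose also that $A$ is diagonalizable, that $x$ is not a left eigenvector, and that $A$ is not unitarily similar to the direct sum of a $2\times2$ matrix and a normal matrix. Then the same holds with $\epsilon\le C|\lambda-\tau|$, for every $\tau\ne\lambda$ sufficiently close to $\lambda$.*

*Proof.* We apply Lemma 3.1 with an invariant subspace $\mathcal G$, and then approximate the resulting search space by Krylov subspaces.

*Step 1: reduction to one-dimensional eigenspaces.* Harmonic and refined harmonic vectors do not change when $A$ is restricted to an invariant subspace containing $\mathcal K$.

If $A$ is diagonalizable, restrict it to the span of one eigenvector from each eigenspace. Choose these vectors generically, so that two of them are orthogonal only if their eigenspaces are. If $A$ is not diagonalizable, restrict it to the span of a Jordan chain of length two and one eigenvector for each remaining eigenvalue. In both cases the restriction is nonnormal, has the same set of eigenvalues, and has one-dimensional eigenspaces.

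In case (b), $x$ is not orthogonal to some other eigenspace $\mathcal E$. If this were the only nonorthogonal pair of eigenspaces, then $x$ and its orthogonal projection onto $\mathcal E$ would span a reducing plane, with $A$ normal on its complement. This is excluded. So there are at least two nonorthogonal pairs, one involving $x$, and the restriction inherits this property.

From now on $A$, $u$, $\mathcal Z$ and $S$ refer to the restriction. Let $(\lambda_j,x_j)$, $1\le j\le s$, be its eigenpairs other than $(\lambda,x)$. We have $s\ge m+2$.

*Step 2: choice of $\mathcal G$.* Some $x_j$, say $x_1$, is not an eigenvector of $A^H$. Otherwise the $x_j$ would span a reducing subspace. Its orthogonal complement in $\mathcal Z$ would be invariant and contain no eigenvector, so it would be zero. Then $x,x_1,\dots,x_s$ would be an orthogonal basis, and $A$ would be normal.

In case (b), at least two of the $x_j$ occur in nonorthogonal pairs, and so are not eigenvectors of $A^H$. We may then also assume that $x_1$ is not parallel to the nonzero vector $u'=(I-xu^H)u$.

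For $k\ge2$ let $\mathcal X_k=\operatorname{span}\{x_j:j\ne k\}$. These spaces have intersection $\operatorname{span}\{x_1\}$. So $A^Hx_1\notin\mathcal X_k$ for some $k$, and in case (b) $u'\notin\mathcal X_{k'}$ for some $k'$. Renumber $x_2,\dots,x_s$ so that these indices are at least $m$, and put
$$
\mathcal G=\operatorname{span}\{x_1,\dots,x_{m-1}\},\qquad\mathcal H=(\mathcal G+\operatorname{span}\{x\})^\perp .
$$
Then $\mathcal G$ is invariant under $A$ but not under $A^H$. In case (b), $u\notin\mathcal G+\operatorname{span}\{x\}$.

Let $\ell_1,\dots,\ell_{m-1}$ be the basis of $\mathcal G$ dual to $x_1,\dots,x_{m-1}$. We claim that, for some $j$, the vector $\ell=\ell_j$ satisfies
$$
\ell^Hx\ne0\quad\text{or}\quad\ell^HSh\ne0 \tag{4.1}
$$
for all $h$ in a dense open subset of the unit sphere of $\mathcal H$. If not, then $x\perp\mathcal G$ and $S\mathcal H\perp\mathcal G$. The space $\mathcal G^\perp=\operatorname{span}\{x\}+\mathcal H$ is then invariant under $S$ and under $xu^H$. Since
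$$
A=\lambda I-xu^H+(S+xu^H)^{-1},
$$
it is invariant under $A$. This makes $\mathcal G$ invariant under $A^H$, a contradiction.

Fix such a $j$ and put $\mu=1/(\lambda_j-\tau)$. Then $\ell\perp(T-\mu I)\mathcal G$ and $|\mu|\le\sigma$.

*Step 3: choice of $q$.* Suppose first that $u\notin\mathcal G+\operatorname{span}\{x\}$. Choose a unit $h\in\mathcal H$ satisfying (4.1) and $u^Hh\ne0$. For every small $\delta\ne0$, take $q$ from Lemma 3.2(a).

Suppose next that $u\in\mathcal G+\operatorname{span}\{x\}$. The unit left eigenvector for $\lambda_s$ lies in $\mathcal H$, and its Rayleigh quotient for $S$ is $1/(\lambda_s-\lambda)$. Near it we can therefore choose a unit $h\in\mathcal H$ satisfying (4.1) and $h^HSh\ne1/(\lambda_j-\lambda)$. Put $q=h+au/\|u\|$. Since $h$ is orthogonal to $u$, $Tu$ and $T^Hu$,
$$
\|q\|^2=1+a^2,\qquad q^HTq=h^HS_\tau h+a^2/\delta .
$$
Take $a$ and $\delta$ from Lemma 3.2(b), with $\mu_1=\mu$ and $\mu_2=h^HS_\tau h$.

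In both cases $q\perp\mathcal G=T\mathcal G$ and $q^H(T-\mu I)q=0$. As $\delta\to0$ we have $q\to h$ and $|u^Hq/\delta|\to\infty$. So (3.5) and (4.1) give $\ell^HTq\ne0$ for small $\delta$.

Lemma 3.1 now applies to $\mathcal K_*=\mathcal G+\operatorname{span}\{Tq\}$. The sine of its angle with $x$ is $O(|\delta|)$ in the first case, which includes (b), and $O(|\delta|^{1/2})$ in the second. Because $\mathcal G$ is invariant, every harmonic Ritz pair of $\mathcal K_*$ is one of the exact eigenpairs $(\lambda_i,x_i)$, $i<m$.

*Step 4: passage to Krylov subspaces.* Keep $\tau$ fixed. Choose $y\in Tq+\mathcal G$ with a nonzero component in the generalized eigenspace of each $\lambda_i$, $i<m$. For small $\zeta\ne0$ put
$$
R_i=(A-(\lambda_i+\zeta)I)^{-1},\qquad b=R_1\cdots R_{m-1}\,y .
$$
The vectors $y,R_1y,\dots,R_{m-1}y$ lie in $\mathcal K_m(A,b)$. Each $R_iy$ has a pole at $\zeta=0$. Its leading Laurent coefficient is an eigenvector for $\lambda_i$, hence a multiple of $x_i$. So $\mathcal K_m(A,b)$ has dimension $m$ and tends to $\mathcal K_*$ as $\zeta\to0$.

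By (1.2), every limit point of the normalized Ritz pairs of $T$ in $(A-\tau I)\mathcal K_m(A,b)$ is a Ritz pair in $(A-\tau I)\mathcal K_*$. Hence all harmonic Ritz pairs approach the set of pairs $(\lambda_i,x_i)$, $i<m$. The refined vectors approach the same eigenvectors, since $\|(A-\theta I)\hat x\|\le\|(A-\theta I)\tilde x\|\to0$. Thus $\mathcal K_m(A,b)$ is $\eta$-misleading for small $\zeta$, and it satisfies the bound on $\epsilon$ with the constant doubled. ∎

**Remark 4.1.** The continuity argument in Step 4 shows that the failures in Sections 3 and 4 persist on open sets of subspaces, or of starting vectors. These sets may be very small. The results describe the worst case and say nothing about how often it occurs.

## 5. Matching upper bounds

Until Theorem 5.5 we make no assumption on the number of distinct eigenvalues. We begin with the situation in which the rank-one term of (1.4) dominates the compression of $T$.

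**Lemma 5.1.** *Let $P$ be the orthogonal projector onto $\mathcal Q$, and let $p=Px$. Suppose that $\beta=u^Hp\ne0$, and put $\chi=\|p\|\,\|Pu\|/|\beta|\ge1$. If $8\chi\sigma|\delta|\le|\beta|$, then some harmonic Ritz vector satisfies*
$$
\sin\angle(x,\tilde x)\le\frac{3\,|\delta|\,\|S_\tau p\|}{2\,|\beta|}.
$$

*Proof.* For $z\in\mathcal Q\cap\mathcal Z$ with $\|z\|\le\|p\|$, define
$$
f=PS_\tau(p+z),\qquad\mu=\frac\beta\delta+\frac{u^Hf}\beta,\qquad\Phi(z)=\frac1\mu\Big(f-\frac{u^Hf}\beta\,p\Big).
$$
We have $\|f\|\le2\sigma\|p\|$ and $|u^Hf|\le\|Pu\|\,\|f\|$. Hence $|\mu|\ge8\chi\sigma-2\chi\sigma=6\chi\sigma$, and
$$
\|\Phi(z)\|\le\frac{2\chi\|f\|}{6\chi\sigma}=\frac{\|f\|}{3\sigma}\le\|p\|. \tag{5.1}
$$
Also $\Phi(z)\in\mathcal Q\cap\mathcal Z$, so $\Phi$ has a fixed point $z$ by Brouwer's theorem.

The vector $g=p+z$ satisfies $u^Hg=\beta$ and $PTg=\delta^{-1}\beta p+f=\mu g$. Thus $g$ is a Ritz vector. By (5.1),
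$$
\|S_\tau g\|\le\|S_\tau p\|+\sigma\|z\|\le\|S_\tau p\|+\tfrac13\|S_\tau g\| .
$$
The claim follows from (1.5). ∎

**Theorem 5.2.**

(a) *If $2\|u\|\alpha\epsilon\le|\delta|\le1/(32\|u\|\sigma)$, then some harmonic Ritz vector has $\sin\angle(x,\tilde x)\le3\kappa_0\epsilon$.*

(b) *Let $x$ be a left eigenvector and $t=\tan\angle(x,\mathcal K)$. If $8\sigma(|\delta|+\alpha^2t^2/|\delta|)\le1$, then some harmonic Ritz vector has $\sin\angle(x,\tilde x)\le\frac32\kappa_0t$.*

*Proof.* (a) For $y\in\mathcal K$ we have $x-\delta^{-1}(A-\tau I)y=\delta^{-1}(A-\tau I)(x-y)$. As in [13], this gives $\|x-p\|\le\alpha\epsilon/|\delta|$. Hence $|\beta|\ge\frac12$ and $\chi\le2\|u\|$, so Lemma 5.1 applies. It remains to insert $\|S_\tau p\|=\|S_\tau(p-x)\|\le\kappa_0\epsilon/|\delta|$.

(b) Let $\psi=\angle(x,\mathcal Q)$. The space $\mathcal K$ contains a vector $x+w$ with $w\perp x$ and $\|w\|=t$. Since $(A-\tau I)w\perp x$, we get $\tan\psi\le\alpha t/|\delta|$. Now $\chi=1$ and $\beta=\cos^2\psi$, so
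$$
8\chi\sigma|\delta|/\beta=8\sigma|\delta|(1+\tan^2\psi)\le1 .
$$
Also $\|S_\tau p\|\le\sigma\|(I-xx^H)p\|=\sigma\cos\psi\sin\psi$. Lemma 5.1 gives the bound $\frac32\sigma|\delta|\tan\psi\le\frac32\kappa_0t$. ∎

**Remark 5.1.** In these ranges the bounded quantity $\kappa_0$ takes the place of $\kappa(A-\tau I)$, and no hypothesis on the other harmonic Ritz values is required.

When $|\delta|$ is of order $\epsilon^2$ or smaller, the compression of $T$ need not have a dominant eigenvalue, and this argument breaks down. For normal matrices we compare Ritz vectors with Schur vectors instead.

**Theorem 5.3.** *Let $A$ be normal, and assume at least one of the following:*

(i) *the eigenvalues of $A$ lie on a circle or a line;*

(ii) *$\dim(\mathcal K+A\mathcal K)\le m+1$, as holds for every Krylov subspace.*

*Then, for every $\tau$ outside the spectrum, some harmonic Ritz vector satisfies*
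$$
\|(A-\tau I)\tilde x\|\le\sqrt m\,\min_{v\in\mathcal K,\ \|v\|=1}\|(A-\tau I)v\|. \tag{5.2}
$$

*Proof.* Choose an orthonormal basis $W=[w_1,\dots,w_m]$ of $\mathcal Q$ in which $D=W^HTW$ is upper triangular, with diagonal $\mu_1,\dots,\mu_m$. We shall find unit Ritz vectors $g_k$, not necessarily distinct, with
$$
\|Tg_k\|\ge\|Tw_k\|,\qquad k=1,\dots,m. \tag{5.3}
$$
Then $m\max_k\|Tg_k\|^2\ge\|TW\|_F^2\ge\|TW\|^2$. This proves (5.2), because the minimum there is $1/\|TW\|$, and $\tilde x=Tg_k/\|Tg_k\|$ has $\|(A-\tau I)\tilde x\|=1/\|Tg_k\|$.

(i) The eigenvalues of the normal matrix $T$ also lie on a circle or a line. If they lie on a line, then $T$ is an affine function of a Hermitian matrix. So $D$ is normal, hence diagonal, and we take $g_k=w_k$. If they lie on a circle $|z-\gamma|=\rho$, then every unit vector $v$ satisfies
$$
\|Tv\|^2=\rho^2-|\gamma|^2+2\operatorname{Re}(\bar\gamma\,v^HTv).
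$$
Any unit Ritz vector $g_k$ for $\mu_k$ then gives equality in (5.3).

(ii) Since $\mathcal Q+T\mathcal Q=\mathcal K+A\mathcal K$, the matrix $TW-WD$ has rank at most one. We may assume $m<n$, as otherwise $D$ is diagonal. Fix $k$, and put $W_k=[w_1,\dots,w_k]$ and $F=W_k^H(T-\mu_kI)W_k$. Triangularity of $D$ gives
$$
(T-\mu_kI)W_k=W_kF+rc^H,\qquad F^He_k=0,
$$
where $r\perp\mathcal Q$ is a unit vector and $c\in\mathbb C^k$.

Because $T$ is normal, $(T-\mu_kI)W_k$ and $(T-\mu_kI)^HW_k$ have the same Gram matrix $M$. Splitting each into its parts in and orthogonal to the range of $W_k$, we obtain
$$
M=F^HF+cc^H=FF^H+Y,
$$
where $Y$ is positive semidefinite.

For $t>0$ put $N=(FF^H+tI)^{-1/2}$, so that $Ne_k=t^{-1/2}e_k$. Divide $\det(M+tI)$ by $\det(F^HF+tI)=\det(FF^H+tI)$. The two expressions for $M$ give
$$
1+c^H(F^HF+tI)^{-1}c=\det(I+NYN)\ge1+\operatorname{tr}(NYN)\ge1+\frac{e_k^HYe_k}{t}.
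$$
Multiply by $t$ and let $t\to0$. If $\Pi$ is the orthogonal projector onto the nonzero space $\ker F$, we find
$$
\|\Pi c\|^2\ge e_k^HYe_k=e_k^HMe_k=\|(T-\mu_kI)w_k\|^2 .
$$

Choose a unit $z\in\ker F$ with $|c^Hz|=\|\Pi c\|$, and put $g_k=W_kz$. Then $(T-\mu_kI)g_k=(c^Hz)\,r\perp\mathcal Q$, so $g_k$ is a Ritz vector. Both $g_k$ and $w_k$ have Rayleigh quotient $\mu_k$. Therefore
$$
\|Tg_k\|^2=|\mu_k|^2+\|\Pi c\|^2\ge|\mu_k|^2+\|(T-\mu_kI)w_k\|^2=\|Tw_k\|^2,
$$
which is (5.3). ∎

For normal $A$, the number $1/\sigma$ is the distance from $\tau$ to the eigenvalues other than $\lambda$. The next bound puts no lower limit on $|\lambda-\tau|$ in terms of $\epsilon$.

**Theorem 5.4.** *Under the hypotheses of Theorem 5.3, let $m\ge2$ and $0<|\lambda-\tau|\le1/(24\sigma)$. Then some harmonic Ritz vector satisfies*
$$
\sin\angle(x,\tilde x)\le\tfrac32\sqrt m\,\kappa_0\,\epsilon. \tag{5.4}
$$

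*Proof.* The bound is trivial if $\epsilon^2>\frac12$, so we may assume $\tan^2\angle(x,\mathcal K)\le2\epsilon^2$. If $\alpha\epsilon\le|\delta|$, then Theorem 5.2(b) applies and gives the bound $\frac32\sqrt2\,\kappa_0\epsilon$.

If $|\delta|<\alpha\epsilon$, a unit vector $v\in\mathcal K$ nearest in angle to $x$ has
$$
\|(A-\tau I)v\|^2\le|\delta|^2+\alpha^2\epsilon^2\le2\alpha^2\epsilon^2 .
$$
Since $S_\tau(A-\tau I)=I-xx^H$, the vector in (5.2) satisfies
$$
\sin\angle(x,\tilde x)=\|S_\tau(A-\tau I)\tilde x\|\le\sqrt{2m}\,\kappa_0\epsilon .\qquad∎
$$

**Example 2.** The factor $\frac32\sqrt m$ in (5.4) cannot be replaced by any number smaller than $\sqrt m$, even when (i) and (ii) both hold. Take $A=\operatorname{diag}(0,d_1,\dots,d_m)$ with distinct $d_j>0$, denote the coordinate vectors by $x,e_1,\dots,e_m$, and put
$$
\mathcal K=\operatorname{span}\{x+se_1,\dots,x+se_m\},\qquad s>0 .
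$$
Then $\epsilon=s/\sqrt{m+s^2}$. Condition (1.1) still makes sense at $\tau=0$. Its solutions are the $m$ simple pairs $(d_j,\,x+se_j)$, up to normalization, since $(A-d_jI)(x+se_j)=-d_jx\perp A\mathcal K$.

As $\tau\to0$, every harmonic Ritz vector therefore has $\sin\angle(x,\tilde x)\to s/\sqrt{1+s^2}$, and $\kappa_0\to\max d_j/\min d_j$. Letting $s\to0$ and $d_j\to1$ proves the claim.

**Remark 5.2.** In Example 2 all harmonic Ritz vectors are close to $x$, although no harmonic Ritz value is close to $\lambda$. Under the hypotheses of Theorem 5.3, one may select a harmonic Ritz vector minimizing $\|(A-\tau I)\tilde x\|$. Its error is at most $\sigma\sqrt{m(|\delta|^2+\alpha^2\epsilon^2)}$, so its Rayleigh quotient tends to $\lambda$ as $\delta,\epsilon\to0$ at any relative rates.

We can now state the classification. Fix $A$, $\lambda$ and $m$. Consider sequences of targets $\tau_k\to\lambda$, $\tau_k\ne\lambda$, and of $m$-dimensional subspaces with $\epsilon_k\to0$. Such a sequence *succeeds* if harmonic Ritz vectors can be chosen with $\angle(x,\tilde x_k)\to0$. It *fails* if the angles between $x$ and all the harmonic Ritz vectors stay bounded away from zero.

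We say that the *separation order* is $d$ if every sequence with $\epsilon_k^d=o(|\lambda-\tau_k|)$ succeeds and some sequence with $\epsilon_k^d=O(|\lambda-\tau_k|)$ fails. The order is $\infty$ if every sequence succeeds. Order 1 means that (1.3) is sharp.

**Theorem 5.5.** *Let $m\ge2$, let $A$ have at least $m+3$ distinct eigenvalues, and let $(\lambda,x)$ be a simple eigenpair. The separation orders are as follows.*

| Matrix | All subspaces | Krylov subspaces |
|---|:---:|:---:|
| $x$ is not a left eigenvector | $1$ | $1^*$ |
| $x$ is a left eigenvector, $A$ is not normal | $2$ | $2$ |
| $A$ is normal, eigenvalues on no circle or line | $2$ | $\infty$ |
| $A$ is normal, eigenvalues on a circle or line | $\infty$ | $\infty$ |

*The starred entry is asserted when $A$ is diagonalizable and is not unitarily similar to the direct sum of a $2\times2$ matrix and a normal matrix. For the other matrices in the first row, every Krylov sequence with $\epsilon_k=o(|\lambda-\tau_k|)$ succeeds, and some Krylov sequence with $\epsilon_k^2=O(|\lambda-\tau_k|)$ fails.*

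*Proof.* Success follows from Theorem 5.2(a) in the first row, from Theorem 5.2(b) for the entries $2$, and from Theorem 5.4 for the entries $\infty$. Failing sequences of general subspaces are given by Theorems 3.3 and 3.6. Failing Krylov sequences are given by Theorem 4.1 with $\eta\to0$, since all unwanted eigenvectors lie in $\mathcal Z$. ∎

## 6. Conclusion

We have studied how far the target must stay from a simple eigenvalue for some harmonic Ritz vector to converge as $\tau\to\lambda$ and $\epsilon\to0$. For $m\ge2$ and a fixed matrix with at least $m+3$ distinct eigenvalues, exactly one of three requirements applies to general subspaces:

(i) the uniform separation condition $|\lambda-\tau|\gg\epsilon$ of [13], if $x$ is not a left eigenvector;

(ii) no condition, if $A$ is normal with its eigenvalues on a circle or a line;

(iii) the weaker condition $|\lambda-\tau|\gg\epsilon^2$, in all other cases.

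In case (i), the factor $\kappa(A-\tau I)$ in Wu's bound has the optimal order for each individual matrix. Passing to Krylov subspaces enlarges class (ii) to all normal matrices and no further.

Two points remain open. We have located the thresholds only up to constants depending on $A$ and $m$. Also, for the matrices excluded from the starred entry of Theorem 5.5, we have shown that Krylov subspaces need some separation but have not determined its exact order.
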